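# Semiparametric multiplier models for the ratio of heavy-tailed means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the ratio of the finite means of two nonnegative populations, using a sample of size $n$ and a background sample at least as large. We assume that independent multipliers with unknown laws can make the two distributions equal, as happens when both are products of a common heavy-tailed factor and lighter-tailed noise. If the multipliers obey known bounds and the positive background values are bounded away from zero, a minimum distance estimator converges at the root-$n$ rate, however heavy or irregular the upper tail. Some bounded statistic then has exactly the same ratio of expectations as the raw outcome, and we obtain confidence intervals of length $O_P(n^{-1/2})$. For backgrounds with a negative moment and a tail bounded below by a power law of exponent less than two, we show that root-$n$ estimation under bounded multipliers is possible if and only if the characteristic function of the log-background satisfies Krein's condition. For multipliers with only finitely many moments, we find the minimax rate under moment bounds on the outcomes and a positive lower bound on the background. It has the exponent that Fithian and Wager derived from second-order regular variation, but requires no regular variation.

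## 1. Introduction

Suppose that we observe independent samples $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_N\sim F_0$, with $N\ge n\ge2$, from two nonnegative populations with finite, positive means $\mu$ and $\mu_0$. In an online experiment, the $X_i$ are the revenues of treated users, the $Y_i$ are those of a background group, and the decision to adopt the treatment turns on $\theta=\mu/\mu_0$. Heavy tails make this ratio hard to estimate. Given only a bound on a moment of order $1<\alpha<2$, no estimator of $\mu$ converges uniformly faster than $n^{1/\alpha-1}$ (Devroye et al., 2016), because users too rare to be sampled can carry that much of the mean.

Fithian & Wager (2015) proposed to recover the missing information from the background. They reweight its tail so as to match the average of a bounded statistic, chosen through a generalized Pareto approximation. Their estimator converges faster than Winsorization when the variance is infinite, both tails are second-order regularly varying with a common index, and $N$ is large enough. However, their rate is slower than root-$n$, and under the same tail conditions the one-sample estimator of Peng (2001) comes arbitrarily close to it. Two questions remain. How much can be gained from the resemblance of two populations when neither is close to Pareto? And can a bounded statistic capture the whole of the change in the mean?

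We answer these questions for populations whose resemblance is multiplicative. The leading case of our model is
$$
X\overset{d}{=}ZU,\qquad Y\overset{d}{=}ZV,\qquad E(V)=1,\tag{1}
$$
where $Z$, $U$ and $V$ are independent and nonnegative, and all three laws are unknown. Here $Z$ is the latent size of a user, while $U$ and $V$ describe the user's random response under each condition. Suppose that $U$ and $V$ are bounded by a known constant $K$, and that positive values of $Y$ are at least $y_0>0$, as they are when revenue has a smallest unit. Then our estimator satisfies
$$
E\{(\hat\theta-\theta)^2\}\le \frac{29K^4}{n\,\{E(y_0/Y;\,Y>0)\}^2}.\tag{2}
$$
The upper tail of $Z$ is unrestricted, and $N=n$ suffices. Thus the ratio can be estimated at the root-$n$ rate in a model where neither mean can be estimated uniformly at any rate, and where the laws of $U$ and $V$ are not identified.

Theorem 1 extends (2) to every background, replacing its constant by a logarithmic integral of the characteristic function of $\log Y$. When that integral is finite, Theorem 2 provides an exact bounded statistic and an asymptotically normal estimator. Theorem 3 shows, for heavy-tailed backgrounds with a negative moment, that finiteness of the integral is also necessary for root-$n$ estimation. Theorem 4 gives minimax rates for unbounded multipliers, in a class where the background sample provably improves the rate for $\mu$.

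The closest result we know is that of Athey et al. (2023), who obtain efficient root-$n$ estimators under thick tails when the effect is a parametric transformation of the outcome. Their proportional model is (1) with constant multipliers. Taddy et al. (2016) borrow from a background within a generalized Pareto model. Effects that are independent of the baseline outcome were studied through deconvolution by Heckman et al. (1997). With $V=1$, model (1) is a multiplicative deconvolution problem, in which linear functionals have been estimated by Brenner Miguel et al. (2023) and, for unknown noise, by Johannes & Siebel (2026). Their estimators divide Mellin transforms along a line where the empirical transform has finite variance. Under infinite variance the mean is a value of the transform beyond all such lines, and our method involves no division.

Several of our tools are borrowed. The estimating equation is the cross-relation used in blind channel identification (Xu et al., 1995), the distance is a maximum mean discrepancy (Gretton et al., 2012), and the logarithmic integral comes from the prediction theory of Szegő, Kolmogorov and Krein (Dym & McKean, 1976). Our one-step correction follows the approach of Bennett et al. (2023) to well-identified functionals of unidentified functions. They assume that a debiasing function exists, whereas we prove its existence for our model.

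## 2. Semiparametric ratio estimation

### 2.1. Linking two populations by multipliers

Zeros contribute nothing to a mean, so we restrict all measures to $(0,\infty)$ and set all functions to zero at the origin. Then $F$, $F_0$ and their empirical versions $\hat F$, $\hat F_0$ have mass at most one. For a finite signed measure $Q$, write $|Q|$ for its variation and $m_Q(s)=\int x^s\,dQ(x)$ for its Mellin transform. Let $Q*R$ be the image of $Q\otimes R$ under $(x,y)\mapsto xy$, so that $m_{Q*R}=m_Qm_R$.

Fix $K,L\ge1$ and $1<p\le\infty$. Let $\mathcal A_p$ be the set of pairs $(A,B)$ of signed measures such that $m_A(1)=1$ and, for every finite $\sigma\in[0,p]$,
$$
\int x^\sigma\,d|A|\le LK^\sigma,\qquad \int x^\sigma\,d|B|\le LK^\sigma.\tag{3}
$$
For $p=\infty$, this says that $A$ and $B$ are carried by $(0,K]$ and have total variation at most $L$. We call $F$ and $F_0$ *linked at order $p$* if
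$$
F*A_0=F_0*B_0\quad\text{for some }(A_0,B_0)\in\mathcal A_p.\tag{4}
$$
Taking first moments gives $\theta=m_{B_0}(1)$.

Model (1) implies (4) with $L=1$ whenever $U$ and $V$ have $L^p$ norms at most $K$: take $A_0$ to be the law of $V$ and $B_0$ that of $U$. Allowing signed multipliers enlarges the model considerably. In §4 we show that it then covers the tail conditions of Fithian & Wager (2015), and also their log-gamma example, which those conditions exclude.

### 2.2. Reflection and the choice of distance

For $0\le\alpha<2$, let $P_\alpha$ be the centred Cauchy distribution with scale $1-\alpha/2$, and define
$$
\|Q\|_\alpha^2=\iint\min(x,y)\max(x,y)^{\alpha-1}\,dQ(x)\,dQ(y)=\int|m_Q(\alpha/2+it)|^2\,dP_\alpha(t).\tag{5}
$$
The two expressions agree by the formula for the Cauchy characteristic function. We omit the subscript when $\alpha=0$. The kernel is then $k(x,y)=\min(x,y)/\max(x,y)$, which is bounded, so $\|\hat F-F\|=O_P(n^{-1/2})$ for every $F$.

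It is not obvious that a distance so insensitive to large values can control a mean. To see why it does, suppose that $p=\infty$ and that $F_0$ is carried by $[y_0,\infty)$. For a candidate $(A,B)\in\mathcal A_\infty$, put $D=A*B_0-B*A_0$. By (4),
$$
m_D(1)=\theta\,m_A(1)-m_B(1),\qquad F_0*D=A_0*(F*A-F_0*B).\tag{6}
$$
Let $\tilde F_0$ be the image of $F_0$ under $y\mapsto y_0/y$. This reflection leaves $|m_{F_0}(it)|$ unchanged, so $\|\tilde F_0*D\|=\|F_0*D\|$. But $\tilde F_0*D$ has no heavy tail. It is carried by $(0,K^2]$, where $k(x,K^2)=x/K^2$ is linear. The Cauchy–Schwarz inequality therefore gives
$$
E(y_0/Y;\,Y>0)\,|\theta-m_B(1)|\le K^2\|F_0*D\|\le K^2L\,\|F*A-F_0*B\|.
$$
Any pair of multipliers that fits well thus yields nearly the right ratio, even if it is far from $(A_0,B_0)$.

### 2.3. Estimates and intervals

Write $\hat\rho(A,B)=\|\hat F*A-\hat F_0*B\|_\alpha$. Let $(\hat A,\hat B)$ minimize $\hat\rho$ over $\mathcal A_p$ to within $n^{-1/2}$, and set
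$$
\hat\theta=m_{\hat B}(1),\qquad \hat\mu=\hat\theta\,\bar Y.
$$
Minimizing $\hat\rho^2$ is a convex quadratic problem in $(A,B)$. It involves no threshold and no estimate of a tail index.

For bounded multipliers we take $p=\infty$ and $\alpha=0$, and offer two confidence intervals. The first, at level $1-\varepsilon$, inverts a test of (4):
$$
I=\{m_B(1):(A,B)\in\mathcal A_\infty,\ \hat\rho(A,B)\le Lr_n\},\qquad r_n=\frac{2+\{2\log(1/\varepsilon)\}^{1/2}}{n^{1/2}}.
$$

The second learns a bounded statistic from the data. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and split each sample into halves. From the first halves, compute $\hat A$, $\hat B$, $\hat\theta$ and the minimizer $(\hat T,\hat\vartheta)$ over $\mathcal H\times\mathbb R$ of
$$
\int_0^K\left[\left\{\int T(wx)\,d\hat F(x)-\vartheta w\right\}^2+\left\{\int T(wy)\,d\hat F_0(y)-w\right\}^2\right]dw+n^{-1/2}\|T\|_{\mathcal H}^2.\tag{7}
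$$
Put $g(x)=\int\hat T(wx)\,d\hat A(w)$ and $h(y)=\int\hat T(wy)\,d\hat B(w)$. On the second halves, of sizes $n'$ and $N'$, compute the sample means $\bar g,\bar h$ and sample variances $s_g^2,s_h^2$ of the $g(X_i)$ and the $h(Y_i)$. The corrected estimate and its estimated variance are
$$
\tilde\theta=\hat\theta+\bar g-\bar h,\qquad \hat v=s_g^2/n'+s_h^2/N'.
$$

## 3. Theory for ratio and mean estimation

The shape of the background enters our bounds through the quantity
$$
\Lambda_{n,\alpha}=\exp\left[-\frac12\int\log\left\{|m_{F_0}(\alpha/2+it)|^2+n^{-1}\right\}dP_\alpha(t)\right].
$$
Write $\Lambda_n=\Lambda_{n,0}$. This increases to a limit $\Lambda_\infty$, which is finite if and only if Krein's condition holds:
$$
\int_{-\infty}^\infty\frac{\log|E(Y^{it};\,Y>0)|}{1+t^2}\,dt>-\infty.\tag{8}
$$
None of our procedures needs to know $\Lambda_n$. All proofs are in the Appendix.

**Theorem 1.** *Suppose that $F$ and $F_0$ are linked at order $\infty$, and take $\alpha=0$. For all $N\ge n\ge2$,*
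$$
E\{(\hat\theta-\theta)^2\}\le29K^4L^4\Lambda_n^2/n.
$$
*With probability at least $1-\varepsilon$, the interval $I$ contains $\theta$ and lies within $3K^2L^2\Lambda_nr_n$ of it. For each fixed $F_0$ we have $\Lambda_n=n^{o(1)}$. If $F_0$ is carried by $[y_0,\infty)$ for some $y_0>0$, then $\Lambda_\infty\le1/E(y_0/Y;\,Y>0)$.*

The next result explains the root-$n$ rate. Under (8), the outcome can be replaced by a bounded function of itself without changing the ratio.

**Theorem 2.** *Suppose that $F$ and $F_0$ are linked at order $\infty$ and that (8) holds. There is a function $T\in\mathcal H$, with $\sup|T|\le K^2L\Lambda_\infty$, such that*
$$
E\{T(wX)\}=\theta w,\qquad E\{T(wY)\}=w\qquad(0<w\le K).\tag{9}
$$
*In particular, $E\{T(X)\}/E\{T(Y)\}=\mu/\mu_0$. If also $F$ has unbounded support, then, as $n\to\infty$ with any $N\ge n$, we have $\hat v=O_P(n^{-1})$ and $(\tilde\theta-\theta)/\hat v^{1/2}$ is asymptotically standard normal.*

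By Slutsky's lemma, $(\tilde\theta\bar Y-\mu)/(\bar Y\hat v^{1/2})$ is then also asymptotically standard normal whenever $\bar Y-\mu_0=o_P(n^{-1/2})$. If $\operatorname{pr}(Y>y)=O(y^{-1/\gamma})$ with $1/2<\gamma<1$, then $\bar Y-\mu_0=O_P(N^{\gamma-1})$, so it suffices that $N/n^{1/(2-2\gamma)}\to\infty$. This is the background size required by Fithian & Wager (2015).

Condition (8) is a property of the problem rather than of our method. Let $R_n(F_0)$ be the minimax mean squared error for $\theta$ over all $F$ linked to $F_0$ at order $\infty$, where estimators may use exact knowledge of $F_0$.

**Theorem 3.** *Suppose that $m_{F_0}(-\nu)<\infty$ for some $\nu>0$, and that $\operatorname{pr}(Y>y)\ge c_0y^{-a}$ for all $y\ge1$, where $c_0>0$ and $a<2$. There are $c_1,c_2>0$, depending only on $F_0$, such that for all $n\ge2$,*
$$
c_1\Lambda_n^{c_2}\le nR_n(F_0)\le29K^4L^4\Lambda_n^2.
$$
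*Hence $R_n(F_0)=O(n^{-1})$ if and only if (8) holds. The lower bound is already valid in the submodel $X=UY$, with $0<U\le1$ independent of $Y$.*

For these backgrounds, if any method that knows $F_0$ attains the root-$n$ rate uniformly over the model, then $\hat\theta$ attains it with only $n$ background observations.

We turn to unbounded multipliers. Put
$$
\omega=\frac{p-1}{p-\alpha/2},
$$
with $\omega=1$ when $p=\infty$.

**Theorem 4.** *Suppose that $F$ and $F_0$ are linked at order $p$, and that $m_F(\alpha),m_{F_0}(\alpha)\le M$, where $0\le\alpha<2$ and $M\ge1$. Then*
$$
E\{(\hat\theta-\theta)^2\}\le42MK^4L^4\Lambda_{n,\alpha}^2\,n^{-\omega},\tag{10}
$$
*and $\Lambda_{n,\alpha}=n^{o(1)}$ for each fixed $F_0$.*

*Let $1<\alpha<2$, $\alpha<p\le\infty$, $K\ge2$ and $M\ge4$, and let $\mathcal P$ consist of the pairs above for which $Y\ge1$ almost surely. Then*
$$
\inf_{\check\theta}\sup_{\mathcal P}E|\check\theta-\theta|\asymp n^{-\omega/2},\qquad
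\inf_{\check\mu}\sup_{\mathcal P}E|\check\mu-\mu|\asymp n^{-\omega/2}+N^{1/\alpha-1},
$$
*with constants depending only on $\alpha,p,K,L,M$. These rates are attained by $\hat\theta$ and $\hat\mu$. For estimators of $\mu$ that ignore the background sample, the minimax rate is $n^{1/\alpha-1}$.*

Since $\omega/2>1-1/\alpha$ when $p>\alpha$, the background improves the rate for $\mu$ as soon as $N/n\to\infty$. Substituting $\alpha=1/\gamma$ and $p=1/\gamma+\beta$ gives
$$
\omega=\frac{2-2\gamma+2\gamma\beta}{1+2\gamma\beta},\tag{11}
$$
which is the exponent in Theorem 2 of Fithian & Wager (2015). There, $\beta$ measures how fast each tail approaches a Pareto tail. Here it counts the extra moments of the multipliers, and the tails need not approach any limit.

The order $p$ and the constants $K,L$ can be left unspecified at an arbitrarily slowly growing cost. Choose any sequence $1\le\ell_n\to\infty$ and set $K=L=\ell_n$. Call a pair acceptable if $\hat\rho(A,B)<\ell_n^{2+\alpha/2}n^{-1/2}$. Find the largest order in $\{n/j:j=0,\ldots,n-1\}$, with $n/0=\infty$, for which $\mathcal A_p$ contains an acceptable pair. Let $\hat\theta_{\rm ad}=m_B(1)$ for such a pair, or $\hat\theta_{\rm ad}=1$ if there is none.

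**Corollary 1.** *Fix $0\le\alpha<2$ with $m_F(\alpha)+m_{F_0}(\alpha)<\infty$. For every $p$ at which $F$ and $F_0$ are linked, with any constants,*
$$
\hat\theta_{\rm ad}-\theta=O_P(\ell_n^5\Lambda_{n,\alpha}n^{-\omega/2}).
$$

## 4. Examples and limitations

### 4.1. A common factor with barely one moment

In (1), let $U,V\le K$ and $\operatorname{pr}(Z>z)=e/(z\log^2z)$ for $z\ge e$. Values of $Z$ above its $1-1/n$ quantile carry a share of the mean of order $1/\log n$. Nevertheless, if the positive values of $V$ are bounded away from zero, Theorems 1 and 2 give root-$n$ inference for $\theta$ in a balanced experiment. The multipliers may have different atoms at zero, so the treatment may change both the chance of a purchase and its size.

### 4.2. Log-gamma populations

In the simulations of Fithian & Wager (2015), $\log X$ and $\log Y$ are gamma variables with shapes 4 and 3 and common scale $\gamma<1$. They note that their second-order condition fails. Here $m_F(s)=(1-\gamma s)^{-4}$ and $m_{F_0}(s)=(1-\gamma s)^{-3}$. With $\lambda$ the uniform law on $(0,1)$ and $\delta_1$ a unit mass at one, put
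$$
A_0=\frac{2}{1-\gamma}\{(1+\gamma)\lambda-\gamma\delta_1\},\qquad B_0=\frac{2}{1-\gamma}\lambda.
$$
Then $m_{A_0}(s)=(1-\gamma s)m_{B_0}(s)$ and $m_{A_0}(1)=1$. The populations are therefore linked at order $\infty$, with $K=1$ and $L=2(1+2\gamma)/(1-\gamma)$. Since $Y\ge1$, our estimator of $\theta$ is root-$n$ consistent for every $\gamma<1$.

### 4.3. Approximately Pareto tails

**Proposition 1.** *Suppose that $\operatorname{pr}(X>x)$ and $\operatorname{pr}(Y>x)$ both have the form $Cx^{-1/\gamma}+O(x^{-1/\gamma-\beta})$, with $0<\gamma<1$, $\beta>0$ and possibly different $C$. Then $F$ and $F_0$ are linked at every order $1<p<1/\gamma+\beta$, for suitable $K$ and $L$. If both remainders vanish for large $x$, they are linked at order $\infty$.*

The bodies of the two distributions are arbitrary here. For $1/2<\gamma<1$, taking $\alpha$ just below $1/\gamma$ in (10) recovers the exponent (11) up to an arbitrarily small loss. We claim no improvement in rate within this subclass.

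### 4.4. A generalized Pareto background

Let $\operatorname{pr}(Y>y)=(1+y)^{-1/\gamma}$ for $y\ge0$, with $1/2<\gamma<1$. Then $m_{F_0}(s)=\Gamma(1+s)\Gamma(1/\gamma-s)/\Gamma(1/\gamma)$. Stirling's formula gives $\log|m_{F_0}(it)|=-\pi|t|+O\{\log(2+|t|)\}$, so $\Lambda_n\asymp\log^2n$. By Theorem 3, $nR_n(F_0)$ lies between two positive powers of $\log n$, up to constants. Root-$n$ estimation is impossible for this background, although by Theorem 1 it becomes possible when $Y$ is shifted by any positive amount.

### 4.5. Scope

Relation (4) ties the response of the largest users to that of the others. The confidence set $I$ is empty when the data contradict it, but no sample can exclude a violation confined to users too rare to be observed. We do not claim that (4) contains exponential tilts of an arbitrary background. Our optimality results concern rates; we have not established efficiency of $\tilde\theta$ or studied its numerical performance.

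## Appendix. Proofs

### A.1. Notation and standard facts

Write
$$
\rho(A,B)=\|F*A-F_0*B\|_\alpha,\qquad e_n=\|\hat F-F\|_\alpha+\|\hat F_0-F_0\|_\alpha.
$$
By (3) and (5), convolution with either member of a pair in $\mathcal A_p$ multiplies $\|\cdot\|_\alpha$ by at most $LK^{\alpha/2}$. Hence, under (4),
$$
\sup_{\mathcal A_p}|\hat\rho-\rho|\le LK^{\alpha/2}e_n,\qquad \rho(\hat A,\hat B)\le2LK^{\alpha/2}e_n+n^{-1/2}.\tag{A1}
$$
Also $E(\|\hat F-F\|_\alpha^2)\le m_F(\alpha)/n$ by (5), and similarly for $F_0$. Therefore
$$
E(e_n^2)\le4M/n\tag{A2}
$$
whenever $m_F(\alpha),m_{F_0}(\alpha)\le M$. For $\alpha=0$ we may take $M=1$. The set $\mathcal A_p$ is separable under $\|\cdot\|_\alpha$ and $\hat\rho$ is continuous on it, so our estimators can be chosen measurably from countable dense subsets. The letters $c$ and $C$ denote positive constants that may change between lines.

We use two standard facts. First, if $f$ is bounded and continuous on a closed strip or half-plane and analytic inside, then $\log|f(s)|$ is at most the integral of $\log|f|$ against harmonic measure at $s$ (Ransford, 1995, Ch. 4). We call this the Poisson inequality. For the half-plane $\operatorname{Re}s>\alpha/2$, harmonic measure at $1$ is $P_\alpha$.

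Second, suppose that two parameter values differ by $\Delta$ and that the corresponding laws of the data are within total variation distance $1/2$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them. For $n$ independent, identically distributed observations, it suffices that the chi-squared divergence for one observation be at most $1/(4n)$ (Tsybakov, 2009, Ch. 2).

### A.2. Two lemmas

**Lemma A1.** *Under (4), every $(A,B)\in\mathcal A_p$ satisfies*
$$
\{m_B(1)-\theta\}^2\le4C_*K^4L^4\Lambda_{n,\alpha}^2\left\{\frac{\rho(A,B)^2}{4L^2K^\alpha}+\frac1n\right\}^\omega,\qquad C_*=\omega^{-\omega}\{1+m_{F_0}(\alpha)\}^{1-\omega},
$$
*provided that $m_{F_0}(\alpha)<\infty$.*

*Proof.* Let $D=A*B_0-B*A_0$, which satisfies (6), and put $f(s)=m_D(s)/(2L^2K^{2s})$. By (3), $f$ is continuous and bounded by one on $\alpha/2\le\operatorname{Re}s\le p$, and analytic inside. We may assume that $f(1)\ne0$.

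Let $\Omega$ be harmonic measure at $1$ for this region, restricted to the left edge. Its mass is $\omega$; for finite $p$ this follows from the harmonicity of $(p-\operatorname{Re}s)/(p-\alpha/2)$. Monotonicity of harmonic measure in the domain gives $\Omega\le P_\alpha$. On the left edge, put $W=|m_{F_0}|^2+1/n$, so that $W\le\bar W=1+m_{F_0}(\alpha)$.

Since $\log|f|\le0$ on the right edge, the Poisson inequality and then Jensen's inequality give
$$
\begin{aligned}
\log|f(1)|^2&\le\int\log(|f|^2W)\,d\Omega+\int\log(\bar W/W)\,d\Omega-\omega\log\bar W\\
&\le\omega\log\left(\frac1\omega\int|f|^2W\,dP_\alpha\right)+2\log\Lambda_{n,\alpha}+(1-\omega)\log\bar W.
\end{aligned}
$$
In the second line we replaced $\Omega$ by $P_\alpha$ in two integrals of nonnegative functions. By (6),
$$
\int|f|^2W\,dP_\alpha\le\frac{\|F_0*D\|_\alpha^2}{4L^4K^{2\alpha}}+\frac1n\le\frac{\rho(A,B)^2}{4L^2K^\alpha}+\frac1n.
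$$
Finally, $|m_B(1)-\theta|=2L^2K^2|f(1)|$. $\square$

**Lemma A2.** *For fixed $F_0$ and $0\le\alpha<2$, we have $\Lambda_{n,\alpha}=n^{o(1)}$. If $F_0$ is carried by $[y_0,\infty)$ with $y_0>0$, then $\Lambda_{n,\alpha}\le\{y_0^{1-\alpha/2}m_{F_0}(\alpha-1)\}^{-1}$ for all $n$.*

*Proof.* Since $0<\mu_0<\infty$, the function $m_{F_0}$ is bounded and continuous on $\alpha/2\le\operatorname{Re}s\le1$, analytic inside, and positive at real points. By the Poisson inequality, it is nonzero almost everywhere on the left edge. Thus $\log W/\log n$ is bounded and tends to zero almost everywhere, and the first claim follows by bounded convergence.

For the second, the function $y_0^{s-\alpha/2}m_{F_0}(\alpha-s)$ is bounded on $\operatorname{Re}s\ge\alpha/2$ and has the same modulus as $m_{F_0}$ on the boundary. The Poisson inequality at $s=1$ gives
$$
\log\{y_0^{1-\alpha/2}m_{F_0}(\alpha-1)\}\le\int\log|m_{F_0}(\alpha/2+it)|\,dP_\alpha(t)\le-\log\Lambda_{n,\alpha}.\qquad\square
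$$

### A.3. Proof of Theorem 1

For general $\alpha$ and $p$, Lemma A1 and (A1) give
$$
(\hat\theta-\theta)^2\le4C_*K^4L^4\Lambda_{n,\alpha}^2\{(e_n+n^{-1/2}/2)^2+n^{-1}\}^\omega.
$$
By (A2) and Minkowski's inequality, the expression in braces has expectation at most $29M/(4n)$ when $M\ge1$. Jensen's inequality yields
$$
E\{(\hat\theta-\theta)^2\}\le4C_*K^4L^4\Lambda_{n,\alpha}^2\{29M/(4n)\}^\omega.\tag{A3}
$$
When $\alpha=0$ and $p=\infty$, we have $\omega=C_*=M=1$, which proves the risk bound.

For $\alpha=0$, changing one $X_i$ changes $e_n$ by at most $2^{1/2}/n$, and changing one $Y_i$ changes it by at most $2^{1/2}/N$. The bounded differences inequality and (A2) give
$$
\operatorname{pr}(e_n>2n^{-1/2}+u)\le\exp(-nu^2/2).
$$
So $e_n\le r_n$ with probability at least $1-\varepsilon$. On that event, $\hat\rho(A_0,B_0)\le Lr_n$ and hence $\theta\in I$. Moreover, every pair contributing to $I$ has $\rho\le2Lr_n$. By Lemma A1, its value $m_B(1)$ is within
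$$
2K^2L^2\Lambda_n(r_n^2+1/n)^{1/2}\le3K^2L^2\Lambda_nr_n
$$
of $\theta$. The claims about $\Lambda_n$ follow from Lemma A2. $\square$

### A.4. Proof of Theorem 2

Since $k(x,x)=1$, every $T\in\mathcal H$ satisfies $\sup|T|\le\|T\|_{\mathcal H}$. Such a function is a uniform limit of linear combinations of the functions $k(\cdot,y)$, so it is continuous and vanishes at zero and at infinity. The map $T\mapsto T(w\,\cdot)$ is an isometry. With $k_Q=\int k(\cdot,y)\,dQ(y)$, we have $\int T\,dQ=\langle T,k_Q\rangle_{\mathcal H}$ and $\|k_Q\|_{\mathcal H}=\|Q\|$.

*Existence of $T$.* Let $A$ and $B$ be any finite signed measures on $(0,K]$, and let $D=A*B_0-B*A_0$. The function $f(s)=K^{-2s}m_D(s)$ is bounded on the right half-plane. By (8) and the Poisson and Jensen inequalities,
$$
\log|f(1)|^2\le\int\log|m_D(it)m_{F_0}(it)|^2\,dP_0(t)+2\log\Lambda_\infty\le\log(\Lambda_\infty^2\|F_0*D\|^2).
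$$
The identities (6) still hold, so
$$
|\theta m_A(1)-m_B(1)|\le K^2L\Lambda_\infty\|F*A-F_0*B\|.
$$
Thus $k_{F*A-F_0*B}\mapsto\theta m_A(1)-m_B(1)$ is a well-defined bounded linear functional on a subspace of $\mathcal H$. The Riesz theorem represents it by some $T$ of norm at most $K^2L\Lambda_\infty$. Taking $(A,B)=(\delta_w,0)$ and $(0,\delta_w)$ gives (9).

The solutions of (9) form a closed affine subset of $\mathcal H$. Let $T_*$ be its unique element of least norm.

*Consistency of $\hat T$.* In the rest of this proof, $e_n$ refers to the first halves of the samples. Let $\hat J(T,\vartheta)$ be the square root of the integral in (7), and let $J$ be its population version. Then $|\hat J-J|\le K^{1/2}e_n\|T\|_{\mathcal H}$ and $J(T_*,\theta)=0$, so
$$
\hat J(\hat T,\hat\vartheta)^2+n^{-1/2}\|\hat T\|_{\mathcal H}^2\le(Ke_n^2+n^{-1/2})\|T_*\|_{\mathcal H}^2.
$$
Consider any sequence of datasets along which $n^{1/2}e_n^2\to0$. Along it, $\limsup\|\hat T\|_{\mathcal H}\le\|T_*\|_{\mathcal H}$ and $J(\hat T,\hat\vartheta)\to0$, and hence $\hat\vartheta$ is bounded.

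By Fatou's lemma, any weak limit point $(T,\vartheta)$ has $J(T,\vartheta)=0$. By continuity in $w$, it satisfies (9) with $\vartheta$ in place of $\theta$. Then (4) gives
$$
\vartheta=\int T\,d(F*A_0)=\int T\,d(F_0*B_0)=\theta.
$$
Since $\|T\|_{\mathcal H}\le\|T_*\|_{\mathcal H}$, we conclude that $T=T_*$. Weak convergence and the bound on the norms imply convergence in norm. By (A2), $n^{1/2}e_n^2\to0$ in probability, so $\|\hat T-T_*\|_{\mathcal H}=o_P(1)$.

*Bias.* Put $Q=F*\hat A-F_0*\hat B$. By (9), $\int T_*\,dQ=\theta-\hat\theta$. Conditionally on the first halves, the bias of $\tilde\theta$ is therefore $\int(\hat T-T_*)\,dQ$. Its absolute value is at most $\|\hat T-T_*\|_{\mathcal H}\|Q\|$, which is $o_P(n^{-1/2})$ by (A1) and (A2).

*Variance.* Consider the signed measures $A$ on $[0,K]$ with total variation at most $L$ and $\int w\,dA=1$. They form a weak-star sequentially compact set. Put $g_A(x)=\int T_*(wx)\,dA(w)$. By bounded convergence, $\operatorname{var}\{g_A(X)\}$ attains its minimum over this set.

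For each $A$, we have $E\{g_A(X)\}=\theta>0$, whereas $g_A(x)\to0$ as $x\to\infty$. Since $X$ is unbounded, $g_A(X)$ is not almost surely constant, so the minimum is positive. Also $\sup|g-g_{\hat A}|\le L\|\hat T-T_*\|_{\mathcal H}=o_P(1)$.

With probability tending to one, then, $g$ and $h$ are bounded by a constant and the conditional variance $v$ of $\tilde\theta$ lies between $c/n$ and $C/n$. The conditional third absolute central moments of its summands total $O(n^{-2})$. The Berry–Esseen theorem gives conditional asymptotic normality, and the bias is negligible. Boundedness also gives $\hat v-v=o_P(n^{-1})$, which completes the proof. $\square$

### A.5. Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, we construct a perturbation of the multiplier law whose transform is large at $s=1$, but whose product with $m_{F_0}$ stays bounded on the strip that determines the statistical information. Constants depend only on $F_0$.

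Choose $0<\eta<\min(\nu,1/2,2-a)$, put $\sigma_1=(a+\eta)/2$, and choose $\sigma_0\in(\sigma_1,1)$. Finiteness of $\mu_0$ forces $a>1$, so $\sigma_1>0$. Define
$$
S=\{s:-\eta\le\operatorname{Re}s\le\sigma_1\},\qquad S'=\{s:-\nu<\operatorname{Re}s<1\}.
$$
Let $M_0\ge1$ bound $|m_{F_0}|$ on $S'$. Then $\psi=\log(M_0/|m_{F_0}|)$ is nonnegative and superharmonic there.

*A building block.* Put $q(s)=(1+s)^{-1}+(1+\sigma_0)(1+s)^{-2}$. Direct calculation gives
$$
\operatorname{Re}q(\sigma+it)=\frac{(\sigma-\sigma_0)t^2+(1+\sigma)^2(2+\sigma+\sigma_0)}{\{(1+\sigma)^2+t^2\}^2}.
$$
Consequently there are $t_0\ge1$ and $C_1<\infty$ such that
$$
\begin{gathered}
\operatorname{Re}q(1+it)\ge c/(1+t^2)\quad(t\in\mathbb R),\qquad
\operatorname{Re}q(s)\le0\quad(s\in S,\ |\operatorname{Im}s|>t_0),\\
\sum_{j\in\mathbb Z}|\operatorname{Re}q(s-ij)|\le C_1\quad(\operatorname{Re}s\ge-\eta).
\end{gathered}\tag{A4}
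$$
For the last bound, use $|\operatorname{Re}q(\sigma+it)|\le(x+2)/(x^2+t^2)$ with $x=1+\sigma\ge1/2$. The sum is then at most $(x+2)(x^{-2}+\pi/x)$.

*Comparison with $\Lambda_n$.* Let $S_j=\{s\in S:|\operatorname{Im}s-j|\le t_0\}$. We claim that
$$
\int_{j-1/2}^{j+1/2}\psi(it)\,dt\le C\inf_{S_j}\psi\qquad(j\in\mathbb Z).\tag{A5}
$$
By translation, it suffices to prove this for $j=0$ and all nonnegative superharmonic functions on $S'$. By the Riesz decomposition, each such function is the sum of a nonnegative harmonic function and an integral of Green functions of $S'$ against a positive measure (Armitage & Gardiner, 2001, Ch. 4).

Take an open rectangle that contains $S_0$ and has compact closure in $S'$. Harnack's inequality in this rectangle proves the claim for the harmonic part and for Green functions with poles outside the rectangle. For poles inside it, the integral is uniformly bounded because the singularity is logarithmic, and the infimum is uniformly positive by compactness. Integrating over the poles proves (A5).

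Put $w_j=\min(\log n,\inf_{S_j}\psi)$, so that $w_j=w_{-j}\ge0$. By the definition of $\Lambda_n$ and (A5),
$$
\log\Lambda_n\le\int\min\{\psi(it),\log n\}\,dP_0(t)\le C\sum_{|j|\le n}\frac{w_j}{1+j^2}+C.\tag{A6}
$$

*The perturbation.* Define
$$
G(s)=\frac{s}{(1+s)^3}\exp\left\{\frac1{4C_1}\sum_{|j|\le n}w_jq(s-ij)\right\}.
$$
This function is analytic for $\operatorname{Re}s>-1$, vanishes at zero, and satisfies $G(\bar s)=\overline{G(s)}$.

If $s\in S$, a term of the sum can have positive real part only when $s\in S_j$, and then $w_j\le\psi(s)$. The real part of the exponent is therefore at most $\psi(s)/4$ on $S$. It is also at most $(\log n)/4$ on $\operatorname{Re}s\ge-\eta$. Together with (A4) and (A6), this gives
$$
\begin{gathered}
|G(s)|\le n^{1/4}|1+s|^{-2}\quad(\operatorname{Re}s\ge-\eta),\\
|G(s)m_{F_0}(s)|\le M_0|1+s|^{-2}\quad(s\in S),\qquad G(1)\ge c\Lambda_n^{c'}
\end{gathered}\tag{A7}
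$$
for some $c'>0$. Let
$$
d(v)=\frac1{2\pi}\int G(\sigma+it)e^{-(\sigma+it)v}\,dt.
$$
This is real, and by Cauchy's theorem it does not depend on $\sigma\ge-\eta$. By (A7), $|d(v)|\le n^{1/4}e^{-\sigma v}/\{2(1+\sigma)\}$. Letting $\sigma\to\infty$ shows that $d(v)=0$ for $v\ge0$, and taking $\sigma=-\eta$ shows that $|d(v)|\le n^{1/4}e^{\eta v}$. Fourier inversion gives $\int e^{sv}d(v)\,dv=G(s)$ for $\operatorname{Re}s>-\eta$; in particular, $d$ integrates to zero.

For $0<\tau\le\eta$, both
$$
b_0(v)=\eta e^{\eta v},\qquad b_1(v)=b_0(v)+\tau n^{-1/2}d(v)\qquad(v<0)
$$
are therefore probability densities. Let $X=UY$, with $U$ independent of $Y$ and $\log U$ having density $b_0$ or $b_1$. Both models are linked at order $\infty$, and their values of $\theta$ differ by $\tau n^{-1/2}G(1)$.

*Distance between the models.* Let $H$ be the image of $F_0$ under the logarithm. The two laws of $X$ have the same atom at zero. Under $b_0$, the remaining part has, on the logarithmic scale, the density
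$$
f_0(u)=\eta\int_{(u,\infty)}e^{\eta(u-y)}\,dH(y).
$$
For $u\ge0$ we have $H(u,\infty)\ge c_0e^{-au}$. For a large enough constant $C$, Markov's inequality gives
$$
H(2u+C,\infty)\le\mu_0e^{-2u-C}\le c_0e^{-au}/2.
$$
Hence $f_0(u)\ge ce^{-(a+\eta)u}$ for $u\ge0$. For $u\le0$, we have $f_0(u)\ge e^{\eta u}f_0(0)$. It follows that $1/f_0(u)\le C(e^{-\eta u}+e^{2\sigma_1u})$ for all $u$.

By Plancherel's identity and (A7), the chi-squared divergence for one observation is
$$
\frac{\tau^2}{n}\int\frac{\{\int d(u-y)\,dH(y)\}^2}{f_0(u)}\,du
\le\frac{C\tau^2}{n}\sum_{\sigma\in\{-\eta/2,\,\sigma_1\}}\int|G(\sigma+it)m_{F_0}(\sigma+it)|^2\,dt\le\frac{C\tau^2}{n}.
$$
A small fixed $\tau$ makes this at most $1/(4n)$. The background sample has the same law in both models. The two-point bound and (A7) give
$$
R_n(F_0)\ge\frac{\tau^2G(1)^2}{16n}\ge\frac{c_1\Lambda_n^{c_2}}{n}.\qquad\square
$$

### A.6. Proof of Theorem 4

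Since $C_*\le e^{1/e}(2M)^{1-\omega}$ and $29e^{1/e}<42$, inequality (A3) implies (10). Lemma A2 gives $\Lambda_{n,\alpha}=n^{o(1)}$ in general, and $\Lambda_{n,\alpha}\le1$ on $\mathcal P$. Next,
$$
|\hat\mu-\mu|\le\mu_0|\hat\theta-\theta|+LK|\bar Y-\mu_0|.
$$
The inequality of von Bahr & Esseen (1965) states that $E|\bar Y-\mu_0|^\alpha\le2N^{1-\alpha}E|Y-\mu_0|^\alpha$ for $1\le\alpha\le2$. This proves the upper bound for $\hat\mu$. Applied to $\bar X$, it also proves the upper bound without a background sample.

For the lower bounds, first let $p<\infty$, and put
$$
t=(8n)^{1/(2p-\alpha)},\qquad r=t^{-\alpha}/2,\qquad q=t^{-p}.
$$
Let $\operatorname{pr}(Y=t^j)=(1-r)r^j$ for $j=0,1,\ldots$, so that $E(Y^\alpha)\le2$. Compare $F=F_0$ with the law of $X=UY$, where $U$ is independent of $Y$ and equals $t$ with probability $q$ and one otherwise. Since $E(U^\alpha)\le E(U^p)\le2$, both pairs belong to $\mathcal P$.

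The likelihood ratio is $1-q$ at $X=1$ and $1-q+q/r$ at every other atom. The chi-squared divergence is thus
$$
q^2(1-r)/r\le2t^{\alpha-2p}=1/(4n).
$$
The values of $\theta$ differ by $q(t-1)\asymp n^{-\omega/2}$, and those of $\mu$ differ by at least as much. For $p=\infty$, the same conclusion follows by taking $Y=1$ and $U$ Bernoulli with mean $1/2$ or $1/2+n^{-1/2}/4$.

Finally, let $F=F_0$ equal either $\delta_1$ or $(1-\epsilon)\delta_1+\epsilon\delta_{\epsilon^{-1/\alpha}}$, with $\epsilon=1/(4N)$. Both pairs belong to $\mathcal P$. The laws of the data are within total variation distance $(n+N)\epsilon\le1/2$, and the means differ by $\epsilon^{1-1/\alpha}-\epsilon\asymp N^{1/\alpha-1}$. For estimators that ignore the background, take $\epsilon=1/(4n)$ instead. The two-point bound completes the proof. $\square$

### A.7. Proof of Corollary 1

For large $n$, let $p_n$ be the largest grid point not exceeding $p$. Then $0\le1/p_n-1/p\le1/n$, so the exponent $\omega_n$ corresponding to $p_n$ is $\omega-O(1/n)$. For large $n$ we also have $(A_0,B_0)\in\mathcal A_{p_n}$ with $K=L=\ell_n$.

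By (A2), $e_n<\ell_nn^{-1/2}$ with probability tending to one. On that event, $(A_0,B_0)$ is acceptable by (A1), so the selected order is at least $p_n$. The sets $\mathcal A_p$ decrease with $p$, and hence the selected pair belongs to $\mathcal A_{p_n}$. By (A1), it has $\rho\le2LK^{\alpha/2}\ell_nn^{-1/2}$. Lemma A1 at order $p_n$ gives
$$
(\hat\theta_{\rm ad}-\theta)^2\le C\ell_n^8\Lambda_{n,\alpha}^2(2\ell_n^2/n)^{\omega_n}\le C\ell_n^{10}\Lambda_{n,\alpha}^2n^{-\omega}.\qquad\square
$$

### A.8. Proof of Proposition 1

Put $a=1/\gamma$, and let $R$ have density $r(w)=-(a+1)\log w-1$ on $(0,1)$. Then $m_R(s)=(a-s)/(1+s)^2$, which is positive at $s=1$ and zero at $s=a$. The measures
$$
A_0=\frac{R*F_0}{m_R(1)\mu_0},\qquad B_0=\frac{R*F}{m_R(1)\mu_0}
$$
have finite variation and satisfy $m_{A_0}(1)=1$ and $F*A_0=F_0*B_0$. It remains to bound their tails.

The density of $R*F$ at $x$ is $\int_{(x,\infty)}\kappa_x(y)\,dF(y)$, where $\kappa_x(y)=r(x/y)/y$. For $y\ge1$, write $\operatorname{pr}(X>y)=Cy^{-a}+\zeta(y)$. For $x\ge1$, the Pareto term contributes $Cax^{-a-1}m_R(a)=0$. After integration by parts, the remainder contributes
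$$
\kappa_x(x+)\zeta(x)+\int_x^\infty\kappa_x'(y)\zeta(y)\,dy.
$$
Here $|\kappa_x(x+)|=1/x$, and $|\kappa_x'(y)|$ is at most a constant multiple of $\{1+\log(y/x)\}/y^2$. The density is therefore $O(x^{-1-a-\beta})$, and it vanishes for large $x$ if $\zeta$ does. The same argument applies to $R*F_0$. Hence (3) holds at the stated orders for suitable $K$ and $L$. $\square$
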